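# The Size of the Weak Common Component: With Short Memory, Weak Factors are Almost Nowhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the variance of a large panel can belong to the dynamic but not to the static common component. The numbers of common shocks and of pervasive static factors are finite, while the number of weak factors is unrestricted. If the impulse responses decay geometrically, uniformly across series, the weak common variances of $n$ series add up to $O(\log n)$, and we find the sharp constant. For uniformly stable ARMA filters of bounded order their sum is finite. If only bounded variances are assumed, their average vanishes exactly when Bartlett smoothing of the spectral density is asymptotically unbiased, in a sense uniform in $n$. We then expand the estimator of these variances based on dynamic principal components. Under geometric decay, strong factors and sub-Gaussian noise, its leading error, summed over the panel, consists of an explicit fraction of each series' idiosyncratic variance. This term is present even without weak factors, and we show how to remove it.

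## 1 Introduction

Let $(y_{it}: i\in\mathbb N,\ t\in\mathbb Z)$ be a zero-mean stationary panel. The static factor model of Chamberlain and Rothschild (1983) and the Generalised Dynamic Factor Model of Forni et al. (2000) and Forni and Lippi (2001) split it in two ways:

$$y_{it}=C_{it}+e_{it}=\Lambda_iF_t+e_{it},\qquad y_{it}=\chi_{it}+\xi_{it}=\sum_{j\ge0}K_i(j)\varepsilon_{t-j}+\xi_{it}.$$

There are $r$ pervasive factors $F_t$ and $q$ common shocks $\varepsilon_t$. Gersing, Barigozzi, Rust and Deistler (2023), henceforth GBRD, join the two in the canonical decomposition

$$y_{it}=C_{it}+w_{it}+\xi_{it},\qquad w_{it}:=\chi_{it}-C_{it}.$$

The *weak common component* $w_{it}$, which they denote by $e^\chi_{it}$, is driven by possibly infinitely many factors that are non-pervasive in the sense of Onatski (2012). GBRD argue that it should be expected in every panel, though not in every series. They estimate that it exceeds 5% of the variance in 94 of 123 U.S. macroeconomic series.

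This raises two questions. How much of a panel *can* be weakly common? And what does an estimated weak variance share measure? Write

$$v_i:=\mathbb E[w_{it}^2],\qquad W_n:=\sum_{i\le n}v_i,\qquad N(\delta):=\#\{i\in\mathbb N: v_i\ge\delta\}.$$

With finitely many weak factors, $W_n$ is clearly bounded. With infinitely many, the available theory gives only $W_n=O(n)$, and Example 1 of GBRD has $W_n=n$. Our answers, all for finite $q$ and $r$, are as follows.

First, the size of the weak common component is governed by the memory of the filters (Theorem 1). If $\|K_i(j)\|\le A\rho^j$, as GBRD assume for estimation, then

$$W_n\le\frac{q\bar\mu}{2\log(1/\rho)}\log n+O(1),$$

where $\bar\mu$ bounds the eigenvalues of the weak covariance matrix. The constant is attained. Moreover, only $O(\delta^{-1}\log(1/\delta))$ series of the entire infinite panel have $v_i\ge\delta$. This is what we mean by *almost nowhere*. We also give the sharp bound under polynomial decay, and show that $\sup_nW_n<\infty$ for uniformly stable ARMA filters of bounded order.

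Second, suppose only that the variances are bounded. Then $W_n$ is, up to $o(n)$, exactly the common variance that population dynamic Principal Component Analysis (PCA) misses when it uses a Bartlett window of growing bandwidth $o(n)$ (Theorem 2). Thus a weak share that persists in large panels is lost by that method.

Third, let $\widehat v_i$ be the estimator of $v_i$ of GBRD, with kernel $\kappa$, bandwidth $\mathcal B$ and sample size $T$. Under geometric decay, strong factors, sub-Gaussian noise and polynomial growth of $\mathcal B$ and $n$ in $T$, we prove that

$$\sum_{i\le n}\big|\widehat v_i-v_i-c_T\operatorname{Var}(\xi_{it})\big|=o_P(1+W_n+nc_T),\qquad c_T:=\frac{q\mathcal B}{T}\int\kappa^2$$

(Theorem 3). If $nc_T/\log n\to\infty$, the estimated shares therefore measure idiosyncratic variance to first order, whatever the true weak component is. In the macroeconomic application of GBRD, $c_T\approx0.07$.

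The closest results concern single series. GBRD prove pointwise consistency for $w_{it}$. Gersing (2026) proves asymptotic normality of a distributed lag estimator with finitely many weak factors. Wen and Hurvich (2026) give pointwise rates for dynamic PCA under long memory. Barigozzi and Hallin (2026) exclude rate-weak factors by exchangeability, which is a different restriction from ours.

Some of our tools are classical. Lemma 1 is a width argument (Pinkus, 1985), and Theorem 1.3 uses water-filling as in Pinsker (1980). The term $c_T\operatorname{Var}(\xi_{it})$ is a relative of the upward bias of sample multiple coherences (Brillinger, 1981) and of the noise in sample eigenvectors (Paul, 2007; Wang and Fan, 2017; Bernstein et al., 2026). What we add is that it survives the subtraction of the static component and can dominate the quantity being estimated.

Section 2 contains the population theory and Section 3 the sample theory. Section 4 returns to the applications of GBRD, and Section 5 concludes. The proofs for Section 3 are in the Appendix.

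**Basic notation.** A superscript $n$ refers to the first $n$ series. We write $\mu_j(\cdot)$ and $s_j(\cdot)$ for the $j$th largest eigenvalue and singular value, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. Distances between random variables are in $L_2$. For a process $x$, $\Gamma_x(l)=\mathbb E[x_tx_{t-l}^*]$, $\Gamma_x=\Gamma_x(0)$ and $f_x(\theta)=\sum_l\Gamma_x(l)e^{-\iota l\theta}$. Finally, $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g(\theta)\,d\theta$.

## 2 Representation theory

### 2.1 The canonical decomposition

**A1 (Static and Dynamic Factor Structure).** *The panel is real, zero-mean and weakly stationary, and has spectral densities. Moreover:*

*(i) $y_{it}=\sum_{j\ge0}K_i(j)\varepsilon_{t-j}+\xi_{it}$, where $(\varepsilon_t)$ is an orthonormal white noise of dimension $1\le q<\infty$, orthogonal to $(\xi_{it})$ at all leads and lags. For a.e. $\theta$, $\mu_q(f^n_\chi(\theta))\to\infty$ and $\mu_1(f_\xi^n(\theta))\le\bar\mu_\xi<\infty$.*

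*(ii) $y_{it}=\Lambda_iF_t+e_{it}$, where $F_t$ has dimension $0\le r<\infty$, $\mathbb E[F_tF_t']=I_r$ and $\mathbb E[F_te_{it}]=0$. Also $\mu_1(\Gamma_e^n)\le\bar\mu_e<\infty$ and, if $r>0$, $\mu_r(\Lambda^{n\prime}\Lambda^n)\to\infty$.*

These are Assumptions A1–A3 of GBRD. By their Theorem 5, $w_{it}$ is orthogonal to $\mathbb S_t:=\operatorname{sp}(F_t)$, and

$$\bar\mu:=\sup_n\mu_1(\Gamma_w^n)\le\bar\mu_e .$$

Since $\chi^n_t=\Lambda^nF_t+w_t^n$, it follows that, in mean square,

$$F_t=\lim_{n\to\infty}(\Lambda^{n\prime}\Lambda^n)^{-1}\Lambda^{n\prime}\chi_t^n. \tag{1}$$

Hence $F_t$ and $w_{it}$ are one-sided filters of $(\varepsilon_t)$.

### 2.2 The size of the weak common component

**Lemma 1.** *Under A1, for every finite $I\subset\mathbb N$ and every space $\mathbb V$ of square integrable random variables of finite dimension $d$,*

$$\sum_{i\in I}v_i\le\bar\mu d+\sum_{i\in I}\operatorname{dist}(\chi_{it},\mathbb V+\mathbb S_t)^2 .$$

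**Proof.** Let $u_1,\dots,u_{d'}$, with $d'\le d$, be an orthonormal basis of $(\mathbb V+\mathbb S_t)\ominus\mathbb S_t$. Since $w_{it}\perp\mathbb S_t$ and $\chi_{it}-w_{it}\in\mathbb S_t$,

$$v_i=\sum_a(\mathbb E[u_aw_{it}])^2+\operatorname{dist}(\chi_{it},\mathbb V+\mathbb S_t)^2 .$$

Fix $a$ and put $g_i=\mathbb E[u_aw_{it}]$ for $i\in I$. Then $\|g\|^2=\mathbb E[u_a\sum_ig_iw_{it}]\le\bar\mu^{1/2}\|g\|$, so $\|g\|^2\le\bar\mu$. Summing over $a$ gives the claim. ∎

**Theorem 1 (Size of the Weak Common Component).** *Let A1 hold with $\bar\mu>0$.*

*1. For all $n$, $\;W_n\le\sum_{j\ge0}\sum_{\ell\le q}\min\big\{\bar\mu,\ \sum_{i\le n}K_{i\ell}(j)^2\big\}$.*

*2. Suppose $\|K_i(j)\|\le A\rho^j$ for all $i,j$, with $0<\rho<1$, and put $\tau=q\bar\mu/(2\log(1/\rho))$. Then*

$$W_n\le\tau\log n+q\bar\mu+\frac{A^2}{1-\rho^2},\qquad N(\delta)\le(\tau+o(1))\frac{\log(1/\delta)}{\delta}\quad(\delta\to0).$$

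*3. Suppose $\sum_jj^{2\alpha}\|K_i(j)\|^2\le A^2$ for all $i$, with $\alpha>0$. Then*

$$W_n\le q\bar\mu(1+M_n),\qquad M_n:=\Big(\frac{(2\alpha+1)A^2n}{q\bar\mu}\Big)^{1/(2\alpha+1)}.$$

*4. Suppose $a_i(L)\chi_{it}=b_i(L)\varepsilon_t$ for all $i$, with real polynomials of degree at most $p$, where $p\ge1$ and $a_i(z)=\prod_{k\le p}(1-\phi_{ik}z)$ with $|\phi_{ik}|\le\rho$, $0<\rho<1$. Put $J=\lceil\log(3p)/\log(1/\rho)\rceil$. Then*

$$\sum_{i=1}^\infty v_i\le\tfrac65\,\bar\mu\,\{q(pJ+1)+rp\}.$$

**Proof.** For part 1, let $\mathbb V$ be spanned by the finitely many $\varepsilon_{\ell,t-j}$ with $\sum_{i\le n}K_{i\ell}(j)^2>\bar\mu$, and apply Lemma 1.

For part 2, take $\mathbb V=\operatorname{sp}(\varepsilon_t,\dots,\varepsilon_{t-J+1})$. Lemma 1 gives

$$\sum_{i\in I}v_i\le q\bar\mu J+|I|R_J,\qquad R_J:=A^2\rho^{2J}/(1-\rho^2).$$

The first bound follows with $J=\lceil\log n/(2\log(1/\rho))\rceil$. For the second, let $I$ be any finite subset of $\{i:v_i\ge\delta\}$, so that $|I|(\delta-R_J)\le q\bar\mu J$. Take the smallest $J$ with $R_J\le\delta/\log(1/\delta)$. It satisfies $J\sim\log(1/\delta)/(2\log(1/\rho))$.

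For part 3, note that $x\le\bar\mu(1-u)_++ux$ whenever $0\le x\le\bar\mu$ and $u\ge0$. Apply this to each term of part 1, with $u=(j/M_n)^{2\alpha}$:

$$W_n\le q\bar\mu\Big(1+\frac{2\alpha}{2\alpha+1}M_n\Big)+nA^2M_n^{-2\alpha}=q\bar\mu(1+M_n).$$

For part 4, let $g_i(z)=\prod_{k\le p}(1-\phi_{ik}^Jz^J)$. This is a real polynomial divisible by $a_i$, and $(g_i/a_i)b_i$ has degree at most $pJ$. Therefore

$$g_i(L)w_{it}=(g_i/a_i)(L)\,b_i(L)\varepsilon_t-g_i(L)\Lambda_iF_t\in\mathbb V+\mathbb S_t,$$

where $\mathbb V=\operatorname{sp}(\varepsilon_t,\dots,\varepsilon_{t-pJ},F_{t-J},F_{t-2J},\dots,F_{t-pJ})$ does not depend on $i$. The absolute values of the coefficients of $1-g_i$ add up to at most $(1+\rho^J)^p-1\le e^{1/3}-1<0.4$. By stationarity,

$$\operatorname{dist}(\chi_{it},\mathbb V+\mathbb S_t)^2\le\mathbb E\big[\{(1-g_i(L))w_{it}\}^2\big]\le0.16\,v_i .$$

Lemma 1 now gives $0.84\,W_n\le\bar\mu\{q(pJ+1)+rp\}$ for every $n$. ∎

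**Example 1 (The constants in parts 2 and 3 are sharp).** Fix $q$, $A$ and $\bar\mu$. For $j\ge1$ let $m_j=\lceil\bar\mu/\gamma_j^2\rceil$, where $\gamma_j=A\rho^j$ for part 2 and $\gamma_j=Aj^{-\alpha}$ for part 3. Order the pairs $(j,\ell)$ lexicographically, and assign $m_j$ consecutive series to each pair. For a series $i$ assigned to $(j,\ell)$, set

$$y_{it}=A\,\varepsilon_{\ell(i),t}+(\bar\mu/m_j)^{1/2}\,\varepsilon_{\ell,t-j}+\xi_{it},$$

where $\ell(i)$ cycles through $1,\dots,q$ and all shocks are independent standard normal.

Here $F_t=\varepsilon_t$, and the middle term is $w_{it}$. Each completed block of $\Gamma_w^n$ has rank one and eigenvalue $\bar\mu$. So $W_n\ge q\bar\mu J$ as soon as $n\ge q\sum_{j\le J}m_j$. This gives $W_n=\tau\log n+O(1)$ in the first case and $W_n\sim q\bar\mu M_n$ in the second. As $W_n=o(n)$, both static and dynamic common eigenvalues diverge linearly.

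For $N(\delta)$, let $\bar\mu/\delta$ be an integer. Use $m_j=\bar\mu/\delta$ for those $j\ge1$ with $A^2\rho^{2j}\ge\delta$, and give the remaining series no middle term. These panels, one for each $\delta$, have $N(\delta)\sim\tau\delta^{-1}\log(1/\delta)$.

**Remark 1 (Individual series).** The responses of $\chi_{it}$ and $C_{it}$ to $\varepsilon_t$ differ by exactly $\sqrt{v_i}$ in $\ell^2$. The difference can be large for a given series, as GBRD stress. Under geometric decay, however, the number of series for which it exceeds a given level does not grow with the panel.

**Remark 2 (Can the weak common component be dynamically pervasive?).** GBRD observe in their Remark 5 that $\mu_1(f_w^n(\theta))$ may diverge. Geometric decay does not prevent this, since $\mu_1(f^n_w(\theta))\ge W_n/q$ in Example 1. The rational filters of part 4, which are of the kind used by Forni et al. (2015, 2017), do prevent it when $r<\infty$. Indeed, $\sup_n\operatorname{tr}f_w^n$ is then integrable by monotone convergence, hence finite a.e.

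### 2.3 Implications for dynamic principal components

We now drop all conditions on the filters. Define the Bartlett-smoothed spectral density and the variance explained by its first $q$ principal components:

$$f_y^{n,\mathcal B}(\theta)=\sum_{|l|<\mathcal B}\Big(1-\frac{|l|}{\mathcal B}\Big)\Gamma_y^n(l)e^{-\iota l\theta},\qquad D_n(\mathcal B)=\Big\langle\sum_{j\le q}\mu_j(f_y^{n,\mathcal B})\Big\rangle .$$

Let $D_n(\infty)$ be the same quantity computed from $f_y^n$.

**Theorem 2 (The Weak Common Variance as a Smoothing Bias).** *Let A1 hold and $\sup_i\mathbb E[y_{it}^2]<\infty$.*

*1. If $\mathcal B\to\infty$ and $\mathcal B/n\to0$, then $D_n(\mathcal B)=\operatorname{tr}\Gamma_C^n+o(n)$ and*

$$D_n(\infty)-D_n(\mathcal B)=W_n+o(n).$$

*2. $W_n/n\to0$ if and only if*

$$\lim_{\mathcal B\to\infty}\limsup_{n\to\infty}\ n^{-1}\big\langle\|f_y^n-f_y^{n,\mathcal B}\|\big\rangle=0 .$$

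**Proof.** Since $f_\chi^n$ has rank at most $q$, Weyl's inequality gives

$$D_n(\infty)=\operatorname{tr}\Gamma_\chi^n+O(1)=\operatorname{tr}\Gamma_C^n+W_n+O(1). \tag{2}$$

For a process $x$ put $d_x=\mathcal B^{-1/2}\sum_{t=1}^{\mathcal B}x_t^ne^{-\iota t\theta}$, so that $f_x^{n,\mathcal B}=\mathbb E[d_xd_x^*]$. Define

$$\nu(d)=\max_P\big(\mathbb E\|Pd\|^2\big)^{1/2},$$

the maximum being over orthogonal projections of rank $q$. This is a seminorm, and $\nu(d_x)^2=\sum_{j\le q}\mu_j(f_x^{n,\mathcal B})$.

By Minkowski's inequality, $\mathbb E|u^*d_e|^2\le\mathcal B\bar\mu_e$ for every unit vector $u$. Hence $|\nu(d_y)-\nu(d_C)|\le(q\mathcal B\bar\mu_e)^{1/2}$. Also $\langle\nu(d_C)^2\rangle\le\operatorname{tr}\Gamma_C^n=O(n)$.

By (1), $f_F$ has rank at most $q$. Weyl's inequality therefore gives

$$|\nu(d_C)^2-\operatorname{tr}f_C^n|\le q\|\Lambda^n\|^2\|f_F^{\mathcal B}-f_F\|.$$

Here $\|\Lambda^n\|^2=O(n)$, and $\omega(\mathcal B):=\langle\|f_F^{\mathcal B}-f_F\|\rangle\to0$ by Fejér's theorem in $L^1$. Thus, uniformly in $n$ and $\mathcal B$,

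$$D_n(\mathcal B)-\operatorname{tr}\Gamma_C^n=O\big(\sqrt{n\mathcal B}+\mathcal B+n\omega(\mathcal B)\big). \tag{3}$$

Together with (2), this proves part 1.

For part 2, we have $|D_n(\infty)-D_n(\mathcal B)|\le q\langle\|f_y^n-f_y^{n,\mathcal B}\|\rangle$. If the double limit is zero, divide (2) and (3) by $n$, and let first $n$ and then $\mathcal B$ diverge. This gives $W_n/n\to0$.

Conversely, suppose $W_n=o(n)$. Bounding the cross-spectrum of $C$ and $w$ by the Cauchy–Schwarz inequality,

$$\langle\|f_y^n-f_C^n\|\rangle\le\bar\mu_\xi+W_n+2(W_n\operatorname{tr}\Gamma_C^n)^{1/2}=o(n).$$

Bartlett smoothing is convolution with a probability density, hence an $L^1$ contraction. It follows that $\langle\|f_y^n-f_y^{n,\mathcal B}\|\rangle\le o(n)+\|\Lambda^n\|^2\omega(\mathcal B)$. ∎

**Remark 3 (What dynamic PCA recovers).** For $\chi_{it}=\varepsilon_{t-i+1}$, Example 1 of GBRD, we have $W_n=n$ and $r=0$. By part 1, any growing bandwidth $\mathcal B=o(n)$ recovers a vanishing fraction of this common variance. Theorem 2 does not prevent the recovery of a weak component of total size $o(n)$, which is the case studied next.

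## 3 Estimation of the weak common variances

### 3.1 Estimation in practice

We observe $y_1^n,\dots,y_T^n$. Given an integer bandwidth $\mathcal B$, let $\theta_h=\pi h/\mathcal B$ for $-\mathcal B<h\le\mathcal B$.

I. Compute $\widehat f_y(\theta_h)=T^{-1}\sum_{t,s}\kappa\{(t-s)/\mathcal B\}e^{-\iota(t-s)\theta_h}y_t^ny_s^{n\prime}$.

II. Keep the $q$ leading terms in the spectral decomposition of each $\widehat f_y(\theta_h)$. Average over $h$ to obtain $\widehat\Gamma_\chi$.

III. Remove the $r$ leading terms from the spectral decomposition of $\widehat\Gamma_\chi$. Let $\widehat v_i$ be the $i$th diagonal entry of the remainder.

IV. Set $\widehat\sigma_i^2=T^{-1}\sum_ty_{it}^2-[\widehat\Gamma_\chi]_{ii}$ and $\widetilde v_i=\widehat v_i-c_T\widehat\sigma_i^2$.

Steps I–III give the statistic $EV_i^{e^\chi}$ of GBRD, except that we count the frequency $\pm\pi$ once and treat means and scales as known. Step IV is our correction.

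### 3.2 Asymptotic expansion

**A2 (Estimation).**

*(i) $\|K_i(j)\|\le A\rho^j$ with $0<\rho<1$, and $(\varepsilon_t)$ is i.i.d. with finite fourth moments.*

*(ii) $r\ge1$, and there is $c_0>0$ such that, for large $n$, $\mu_r(\Lambda^{n\prime}\Lambda^n)\ge c_0n$ and $\inf_\theta\mu_q(f_\chi^n(\theta))\ge c_0n$.*

*(iii) The $\xi_{it}$ are mean-square convergent linear combinations of independent variables $\eta_a$. These are independent of $(\varepsilon_t)$, have unit variance, and satisfy $\mathbb Ee^{u\eta_a}\le e^{b^2u^2/2}$ for some $b$ and all real $u$.*

*(iv) $\kappa$ is even, Lipschitz and positive definite, with $\kappa(0)=1$ and $\kappa=0$ outside $(-1,1)$. Moreover, $\mathcal B\asymp T^{a_0}$ with $0<a_0<1$, and $n=O(T^\gamma)$ for some $\gamma>0$.*

The Bartlett and Parzen kernels satisfy (iv). The main additions to the assumptions of GBRD are the uniformity in $\theta$ in (ii) and the independence and tail conditions in (iii). Serial and cross-sectional correlation of $\xi$ are restricted only by A1. Write $\sigma_i^2=\operatorname{Var}(\xi_{it})$.

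**Theorem 3 (Expansion of the Estimated Weak Variances).** *Under A1 and A2, as $n,T\to\infty$,*

$$\sum_{i\le n}|\widehat v_i-v_i-c_T\sigma_i^2|=o_P(1+W_n+nc_T),\qquad \sum_{i\le n}|\widetilde v_i-v_i|=o_P(1+W_n+nc_T).$$

*Both statements remain true if step III removes any fixed number $k\ge r$ of terms, provided that either $w\equiv0$ or $W_n+nc_T\to\infty$.*

**Corollary 1 (Spurious Weak Factors).** *Let A1 and A2 hold, and let $\inf_i\sigma_i^2>0$.*

*1. If $nc_T/\log n\to\infty$, as happens when $n\asymp T$, then for every fixed $k\ge r$,*

$$\frac1n\sum_{i\le n}\Big|\frac{\widehat v_i}{c_T\sigma_i^2}-1\Big|\to_P0,\qquad\text{while}\qquad\frac1n\sum_{i\le n}\frac{v_i}{c_T\sigma_i^2}\to0 .$$

*2. For $k=r$, $\sum_i|\widehat v_i-v_i|=o_P(1+W_n)$ if and only if $nc_T=o(1+W_n)$. For $\widetilde v_i$, the weaker condition $nc_T=O(1+W_n)$ suffices.*

**Remark 4 (Why static PCA does not remove the bias).** At each frequency, the $q$ dynamic components overfit the noise. The overfitted directions at distant frequencies are nearly orthogonal. Their average has trace of order $n\mathcal B/T$, but eigenvalues of order at most $(n+\mathcal B)/T$. A fixed number of static components cannot absorb it, so it is recorded as weakly common. Since $c_T\to0$, there is no conflict with pointwise consistency.

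## 4 Empirical implications

We have not re-estimated the models of GBRD. We only evaluate the leading term of Theorem 3 at their design values, so the figures below are asymptotic approximations.

For the macroeconomic panel, $q=4$, $\mathcal B=21$, $T=798$ and $\int\kappa^2=2/3$. Hence $c_T\approx0.070$ and $nc_T\approx8.6$. A standardised series that is 72% idiosyncratic thus passes the 5% threshold with no weak factor at all. The number of series above that threshold is therefore not by itself evidence of weak factors. By Theorem 3, neither is the persistence of the shares when more static factors are used.

The bias does not explain all their findings. It is at most about 7 percentage points, whereas some reported shares lie between 20% and 33%. In their volatility panel, $c_T<0.01$.

## 5 Conclusions

With finitely many pervasive factors and geometrically decaying responses, weak factors can matter substantially for only boundedly many series, and their total variance grows at most logarithmically. With bounded variances, a weak share that persists in large panels is exactly what Bartlett-window dynamic PCA of bandwidth $o(n)$ fails to recover. Under A2, small estimated shares should be compared with $c_T\widehat\sigma_i^2$ rather than with zero. Panels with $r=\infty$ lie outside our assumptions.

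# Appendix

## A Proofs for Section 3

Assumptions A1 and A2 are in force. Constants implied by $\lesssim$ do not depend on $n,T,i,h$. Put

$$m=1+n\mathcal B/T\asymp1+nc_T,\qquad \Delta=1/n+1/\mathcal B+\mathcal B/T .$$

By A2(iv), $\Delta$ is bounded by a constant times a negative power of $n$.

Let $\mathcal T_h$ be the $T\times T$ matrix with entries $\kappa\{(t-s)/\mathcal B\}e^{-\iota(t-s)\theta_h}$. It is positive semidefinite, with $\operatorname{tr}\mathcal T_h=T$, $\|\mathcal T_h\|\le2\mathcal B$ and $\|\mathcal T_h\|_F^2\le2\mathcal BT$. Both $\mathcal T_h$ and $\mathcal T_h^2$ vanish at lags $|l|\ge2\mathcal B$, and $\sum_he^{-\iota l\theta_h}=0$ for $0<|l|<2\mathcal B$. Therefore

$$\frac1{2\mathcal B}\sum_h\mathcal T_h=I_T,\qquad\frac1{2\mathcal B}\sum_h\mathcal T_h^2=\operatorname{diag}(\mathcal T_0^2). \tag{A.1}$$

For a process $x$ let $Z_h^x=T^{-1/2}(x_1\cdots x_T)\mathcal T_h^{1/2}$, so that $\widehat f_y(\theta_h)=Z_h^yZ_h^{y*}$. Write $\Xi=(\xi_1^n\cdots\xi_T^n)$. The covariance matrix of $\operatorname{vec}\Xi$ has norm at most $\bar\mu_\xi$. Finally, $[X]_k$ denotes the singular value decomposition of $X$ truncated at rank $k$.

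### A.1 Preliminary lemmas

The first lemma is a variant of Wedin (1972).

**Lemma 2.** *Let $X=S+U$ with $\operatorname{rank}S\le r\le k$.*

*(i) $\|[X]_k-S\|_F\le2\sqrt{k+r}\,\|U\|$.*

*(ii) Suppose $\operatorname{rank}S=r$. Let $P,\Pi$ be the left and right singular projections of $S$, and let $\widehat P,\widehat\Pi$ be those of $[X]_r$, taken of rank $r$. Then $\|\widehat P-P\|$ and $\|\widehat\Pi-\Pi\|$ are at most $2\|U\|/s_r(S)$, and*

$$\|[X]_r-S\|\le\|PU\|+\|U\Pi\|+4\|U\|^2/s_r(S).$$

**Proof.** Let $R=X-[X]_k$, so that $\|R\|=s_{k+1}(X)\le\|U\|$. The matrix $D=[X]_k-S=U-R$ has rank at most $k+r$ and norm at most $2\|U\|$. This proves (i).

For (ii), take $k=r$. Projections of equal rank satisfy $\|\widehat P-P\|=\|(I-\widehat P)P\|$, and

$$s_r(S)\|(I-\widehat P)P\|\le\|(I-\widehat P)S\|=\|(I-\widehat P)D\|\le2\|U\|.$$

The same argument applies to $\Pi$. Next, $\widehat PD=\widehat PU$, and $(I-\widehat P)D=-(I-\widehat P)S=(I-\widehat P)D\Pi$. Since $R\widehat\Pi=0$, we also have $D\Pi=U\Pi-R(\Pi-\widehat\Pi)$. Hence $\|D\|\le\|\widehat PU\|+\|U\Pi\|+\|U\|\,\|\widehat\Pi-\Pi\|$, and the claim follows. ∎

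**Lemma 3.** *Let $H$ be a deterministic complex matrix.*

*(i) Let $x,\tilde x$ be finite vectors, linear in the $\varepsilon_t$ and $\eta_a$, with covariance matrices $\Sigma,\tilde\Sigma$. Then $\operatorname{Var}(x^*H\tilde x)\lesssim\|\Sigma\|\,\|\tilde\Sigma\|\,\|H\|_F^2$ and $\mathbb E\|x\|^4\lesssim(\mathbb E\|x\|^2)^2$.*

*(ii) $\mathbb E\|\Xi H\|^4\lesssim(n\|H\|^2+\|H\|_F^2)^2$.*

**Proof.** For (i), let $\zeta$ collect the innovations. They form independent standardised blocks of bounded dimension with bounded fourth moments. In a quadratic form $\zeta'M\zeta$, the terms belonging to different unordered pairs of blocks are uncorrelated, so its variance is $\lesssim\|M\|_F^2$. Write $x=G\zeta$ and $\tilde x=\tilde G\zeta$. Take $M=G^*H\tilde G$ for the first claim. For the second take $M=G^*G$, and use $\|M\|_F\le\operatorname{tr}M$.

For (ii), we use the Gaussian linearisation of Hsu et al. (2012). We may take $H$ real with $\|H\|=1$. Put $s^2=b^2\bar\mu_\xi$. For deterministic $u$ and $z$ we have $\mathbb E\exp(u'\Xi z)\le\exp(s^2\|u\|^2\|z\|^2/2)$. So, for a unit vector $u$ and an independent standard normal vector $g$,

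$$\mathbb E\exp\frac{\|H'\Xi'u\|^2}{4s^2}=\mathbb E\exp\frac{u'\Xi Hg}{\sqrt2\,s}\le\mathbb E\exp\frac{\|Hg\|^2}{4}\le\exp\frac{\|H\|_F^2}{2}.$$

The unit sphere has a $1/2$-net of at most $5^n$ points. Therefore $\mathbb E\exp\{\|\Xi H\|^2/(16s^2)\}\le5^n\exp(\|H\|_F^2/2)$. Integrating the resulting tail bound gives (ii). ∎

For a scalar filter $x_t=\sum_{j\ge0}b_j\varepsilon_{t-j}$, put $\beta(x)=\sum_j(1+j)\|b_j\|$ and $b(\theta)=\sum_jb_je^{-\iota j\theta}$.

**Lemma 4.** *(i) $\mathbb E\|Z_h^x\|^2\le\beta(x)^2$ and $\mathbb E\|Z_h^x-b(\theta_h)Z_h^\varepsilon\|^2\lesssim\beta(x)^2/\mathcal B$.*

*(ii) $\beta(\chi_i)\lesssim1$, $\beta(F_a)\lesssim1$ for $a\le r$, and $\sum_{i\le n}\beta(w_i)^2\lesssim\log^5n$.*

**Proof.** For any scalar stationary $u$, we have $\mathbb E\|Z_h^u\|^2=\sum_l\lambda_l\Gamma_u(l)e^{-\iota l\theta_h}$, where $\lambda_l=\kappa(l/\mathcal B)(1-|l|/T)_+$. These weights satisfy $|\lambda_l|\le1$ and $|1-\lambda_l|\lesssim|l|/\mathcal B$. The first bound in (i) follows from $\sum_l|\Gamma_x(l)|\le\beta(x)^2$.

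For the second, take $u_t=x_t-b(\theta_h)\varepsilon_t$. Then $f_u(\theta_h)=0$, so $\lambda_l$ may be replaced by $\lambda_l-1$. Finally, $\sum_l|l|\,|\Gamma_u(l)|\le4\beta(x)^2$.

For (ii), the bound for $\chi_i$ follows from A2(i). By (1) and A2(ii), the lag-$j$ coefficient of $F_t$ has norm at most $c_0^{-1/2}A\rho^j$. Also $\|\Lambda_i\|^2\le\mathbb E[\chi_{it}^2]\lesssim1$. Thus the lag-$j$ coefficient of $w_{it}$ has norm $\lesssim\min(\sqrt{v_i},\rho^j)$. Splitting the sum at $J=\lceil\log n/\log(1/\rho)\rceil$ gives $\beta(w_i)\lesssim J^2\sqrt{v_i}+J/n$. Now use $W_n\lesssim\log n$, from Theorem 1. ∎

### A.2 Proof of Theorem 3

**Step 1: the leading singular spaces.** Let $\widehat Q_h$ and $Q_h$ be the projections on the $q$ leading right singular vectors of $Z_h^y$ and $Z_h^\varepsilon$, with ties broken measurably. Then $Q_h$ depends only on $\varepsilon$, and $Z_h^\varepsilon Q_h=Z_h^\varepsilon$. By Lemma 3,

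$$\mathbb E\|Z_h^\varepsilon Z_h^{\varepsilon*}-I_q\|_F^2\lesssim\mathcal B/T,\qquad\mathbb E\|Z_h^\xi\|^4\lesssim m^2. \tag{A.2}$$

Let $S_h=k^n(\theta_h)Z_h^\varepsilon$, where $k^n$ is the $n\times q$ transfer function of $\chi^n$. By Lemma 4 and (A.2),

$$\mathbb E\|Z_h^y-S_h\|^2\lesssim n/\mathcal B+m=n\Delta .$$

Outside an event of probability $O(\mathcal B/T)$, we have $s_q(Z_h^\varepsilon)^2\ge1/2$. Then $s_q(S_h)^2\ge c_0n/2$, and the right singular projection of $S_h$ is $Q_h$. Since always $\|\widehat Q_h-Q_h\|\le1$, Lemma 2(ii) gives

$$\mathbb E\|\widehat Q_h-Q_h\|^4\le\mathbb E\|\widehat Q_h-Q_h\|^2\lesssim\Delta .$$

For a scalar filter $x$ of $\varepsilon$,

$$Z_h^x(I-\widehat Q_h)=\{Z_h^x-b(\theta_h)Z_h^\varepsilon\}(I-Q_h)+Z_h^x(Q_h-\widehat Q_h).$$

By the Cauchy–Schwarz inequality, Lemmas 3(i) and 4(i), and (A.2), we obtain

$$\mathbb E\|Z_h^x(I-\widehat Q_h)\|^2\lesssim\Delta^{1/2}\beta(x)^2,\qquad\mathbb E\|Z_h^\xi(\widehat Q_h-Q_h)\|_F^2\lesssim\Delta^{1/2}m. \tag{A.3}$$

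The second bound also uses $\operatorname{rank}(\widehat Q_h-Q_h)\le2q$.

**Step 2: stacking the frequencies.** Let $\operatorname{st}(A_h)$ be $(2\mathcal B)^{-1/2}$ times the matrix formed by placing the blocks $A_h$ side by side. Put $\mathbf X=\operatorname{st}(Z_h^y\widehat Q_h)$. Then $\widehat\Gamma_\chi=\mathbf X\mathbf X^*$, and $\widehat v_i$ is the squared norm of row $i$ of $\mathbf X-[\mathbf X]_k$. We have

$$\mathbf X=\Lambda^n\mathbf F+\mathbf U,\qquad\mathbf F=\operatorname{st}(Z_h^F\widehat Q_h),\qquad\mathbf U=\operatorname{st}\big((Z_h^w+Z_h^\xi)\widehat Q_h\big).$$

Define also $\mathbf F_0=\operatorname{st}(Z_h^F)$, $\mathbf U_w=\operatorname{st}(Z_h^w)$ and $\mathbf U_\xi=\operatorname{st}(Z_h^\xi Q_h)$. By (A.3), Lemma 4(ii) and $\Delta^{1/2}\log^5n\to0$,

$$\|\mathbf F-\mathbf F_0\|_F=o_P(1),\qquad\|\mathbf U-\mathbf U_w-\mathbf U_\xi\|_F^2=o_P(m). \tag{A.4}$$

By (A.1), $\mathbf U_w\mathbf U_w^*$, $\mathbf U_w\mathbf F_0^*$ and $\mathbf F_0\mathbf F_0^*$ are ordinary sample covariance matrices, with means $\Gamma_w^n$, $0$ and $I_r$. By Lemma 3(i), the sample covariance of two filters $x,\tilde x$ has variance $\lesssim\beta(x)^2\beta(\tilde x)^2/T$. Lemma 4(ii) then shows that

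$$\|\mathbf U_w\mathbf U_w^*-\Gamma_w^n\|_F+\|\mathbf U_w\mathbf F_0^*\|_F+\|\mathbf F_0\mathbf F_0^*-I_r\|_F+\sum_i\big|[\mathbf U_w\mathbf U_w^*]_{ii}-v_i\big|=o_P(1). \tag{A.5}$$

**Step 3: the overfitted noise.** We have $\mathbf U_\xi\mathbf U_\xi^*=\Xi\Omega\Xi'$, where

$$\Omega=\frac1{2\mathcal BT}\sum_h\mathcal T_h^{1/2}Q_h\mathcal T_h^{1/2}$$

is independent of $\Xi$. It satisfies $0\le\Omega\le I/T$, by (A.1), and $\operatorname{tr}\Omega\le2q\mathcal B/T$. Applying Lemma 3(ii) conditionally on $\varepsilon$,

$$\|\mathbf U_\xi\|^2=O_P\big((n+\mathcal B)/T\big)=o_P(m). \tag{A.6}$$

Let $\Sigma_i$ be the covariance matrix of row $i$ of $\Xi$. Given $\varepsilon$, the entry $[\Xi\Omega\Xi']_{ii}$ has mean $\operatorname{tr}(\Omega\Sigma_i)$. Its conditional standard deviation is $\lesssim\|\Omega\|_F\lesssim\sqrt{\mathcal B}/T$.

The conditional mean is the average over $h$ of $\operatorname{tr}(Q_hM_h)$, where $M_h=T^{-1}\mathcal T_h^{1/2}\Sigma_i\mathcal T_h^{1/2}$ has norm $\lesssim\mathcal B/T$. We have

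$$\|Q_h-Z_h^{\varepsilon*}Z_h^\varepsilon\|_1=\|I_q-Z_h^\varepsilon Z_h^{\varepsilon*}\|_1 .$$

So, by (A.2), replacing $Q_h$ by $Z_h^{\varepsilon*}Z_h^\varepsilon$ costs $O((\mathcal B/T)^{3/2})$ in mean absolute value. With $\mathcal E=(\varepsilon_1\cdots\varepsilon_T)$, the resulting term is $T^{-2}\operatorname{tr}(\mathcal E\mathcal T_h\Sigma_i\mathcal T_h\mathcal E')$. It has mean $qT^{-2}\operatorname{tr}(\mathcal T_h^2\Sigma_i)$ and, by Lemma 3(i), standard deviation $O((\mathcal B/T)^{3/2})$.

By (A.1), the average of these means over $h$ is

$$\frac{q\sigma_i^2}{T^2}\operatorname{tr}\mathcal T_0^2=\frac{q\sigma_i^2}{T^2}\sum_{|l|<\mathcal B}(T-|l|)\kappa(l/\mathcal B)^2=c_T\sigma_i^2(1+o(1)).$$

Hence $\max_i\mathbb E\big|[\mathbf U_\xi\mathbf U_\xi^*]_{ii}-c_T\sigma_i^2\big|=o(\mathcal B/T)$.

The cross term is $[\mathbf U_\xi\mathbf U_w^*]_{ii}=(\xi_{i1}\cdots\xi_{iT})\,\Omega\,(w_{i1}\cdots w_{iT})'$. Its second moment is at most $\bar\mu_\xi v_i/T$. The sum over $i$ of its mean absolute values is therefore

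$$\lesssim(nW_n/T)^{1/2}\le(mW_n/\mathcal B)^{1/2}=o(m).$$

Combining these bounds with (A.5), and writing $\mathbf U_0=\mathbf U_w+\mathbf U_\xi$,

$$\sum_i\big|[\mathbf U_0\mathbf U_0^*]_{ii}-v_i-c_T\sigma_i^2\big|=o_P(m),\qquad\|\mathbf U_0\|_F^2=O_P(m+W_n). \tag{A.7}$$

**Step 4: removing the static component.** We claim that

$$\|[\mathbf X]_k-\Lambda^n\mathbf F\|_F^2=o_P(m+W_n). \tag{A.8}$$

By (A.4)–(A.6), $\|\mathbf U\|\le\bar\mu^{1/2}+o_P(\sqrt m)$. Lemma 2(i) thus proves (A.8), for any fixed $k\ge r$, if $w\equiv0$ or $m+W_n\to\infty$.

Passing to subsequences, it remains to treat $k=r$ with $m+W_n$ bounded. In that case $\sum_{i=1}^\infty v_i<\infty$, $\|\mathbf U\|=O_P(1)$ and $\|\mathbf U-\mathbf U_w\|=o_P(1)$. We bound the three terms in Lemma 2(ii), with $S=\Lambda^n\mathbf F$.

By (A.4) and (A.5), $\mathbf F\mathbf F^*\to_PI_r$. So $s_r(S)^2\ge c_0n/2$ with probability tending to one, and $\|\mathbf U\|^2/s_r(S)=o_P(1)$. The same two displays give $\|\mathbf U\Pi\|\le\|\mathbf U\mathbf F^*\|/s_r(\mathbf F)=o_P(1)$.

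Finally, on the same event $P$ is the projection on the columns of $\Lambda^n$. For that projection, $\mathbb E\|P\mathbf U_w\|_F^2=\mathbb E\|Pw_t^n\|^2$. Its $i$th column has squared norm at most $\|\Lambda_i\|^2/(c_0n)\to0$. Splitting $w_t^n$ after any fixed coordinate $i_0$ gives

$$\limsup_n\mathbb E\|Pw_t^n\|^2\le\sum_{i>i_0}v_i,$$

which is arbitrarily small. So $\|P\mathbf U\|=o_P(1)$. Since $[\mathbf X]_r-S$ has rank at most $2r$, (A.8) follows.

**Step 5: conclusion.** By (A.4) and (A.8), $\|\mathbf X-[\mathbf X]_k-\mathbf U_0\|_F^2=o_P(m+W_n)$. For any two matrices of the same size,

$$\sum_i\big|[GG^*]_{ii}-[HH^*]_{ii}\big|\le\|G-H\|_F\,(\|G\|_F+\|H\|_F). \tag{A.9}$$

Together with (A.7), this proves the statement for $\widehat v_i$.

By (A.1), $\widehat\sigma_i^2$ is the squared norm of row $i$ of $\operatorname{st}(Z_h^y(I-\widehat Q_h))$. This matrix differs from $\operatorname{st}(Z_h^\xi)$ by $\operatorname{st}(Z_h^\chi(I-\widehat Q_h)-Z_h^\xi\widehat Q_h)$. By (A.2) and (A.3), the difference has squared Frobenius norm $O_P(n\Delta^{1/2}+m)=o_P(n)$.

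The squared row norms of $\operatorname{st}(Z_h^\xi)$ are $T^{-1}\sum_t\xi_{it}^2$, with mean $\sigma_i^2$ and variance $\lesssim1/T$. Hence (A.9) gives $\sum_i|\widehat\sigma_i^2-\sigma_i^2|=o_P(n)$. Multiplying by $c_T$ proves the statement for $\widetilde v_i$. ∎

### A.3 Proof of Corollary 1

Under the condition of part 1, Theorem 1 gives $1+W_n=o(nc_T)$. The second limit follows at once, and the first follows by dividing the expansion of Theorem 3 by $nc_T$.

For part 2, Theorem 3 gives

$$\sum_i|\widehat v_i-v_i|=c_T\sum_i\sigma_i^2+o_P(1+W_n+nc_T),$$

and $\sum_i\sigma_i^2\asymp n$. This proves the equivalence. The claim for $\widetilde v_i$ follows from the second statement of Theorem 3. ∎
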